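# Algebraic Expected Utility without Solvability Assumptions: Divisibility and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng (2006) characterized algebraic expected utility by four axioms of von Neumann-Morgenstern type, on semirings that satisfy two solvability conditions. We determine exactly what this theorem requires of the semiring, which may be partially ordered and noncommutative. A preference satisfying the four axioms is represented by an algebraic expected utility if and only if the semiring is free of a parity obstruction, and the obstruction can occur. On totally ordered, finite or idempotent semirings, the axioms imply the representation with no further assumption. The axioms are equivalent to the representation if and only if the semiring is divisible, a condition expressing that conditional plausibilities exist. For commutative semirings, divisibility is strictly weaker than solvability and holds in every bounded distributive lattice. For noncommutative semirings, it corrects the earlier statement.

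## 1 INTRODUCTION

The theorem of von Neumann and Morgenstern (1944) derives expected utility (EU) from axioms on the mixing of two lotteries. Its proof relies on the arithmetic of probabilities. To isolate one branch of a lottery, one divides the other probabilities by their sum. Many other representations of uncertainty take their values in a semiring, where this division may be impossible.

Weng (2006) introduced algebraic expected utility (AEU) as the analog of EU over a semiring and axiomatized it twice. His first axiomatization postulates the ranking of binary lotteries and substitutability in lotteries with any number of branches. His second, which is the main result, derives both from four simple axioms: preorder, non triviality, weak independence and continuity. In exchange, it assumes two solvability conditions, which supply a subtraction and a renormalization. These conditions exclude scales as simple as a five-element distributive lattice.

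We remove both conditions and find the exact range of validity of each direction of the theorem.

- A preference satisfying the four axioms is represented by an AEU if and only if the semiring has no *parity map*, that is, no consistent way of calling plausibilities even or odd under which 1 is a sum of three odd elements (Theorem 1). On totally ordered, finite or idempotent scales, the axioms alone yield the representation (Corollary 1).
- The axioms are equivalent to a normalized AEU representation if and only if the semiring is *divisible* (Theorem 2).

The main difficulty is that, without renormalization, a lottery need not be obtainable from sure consequences by mixing two lotteries at a time. We show that the axioms force certain elements of the semiring to be invertible, unless there is a parity map. These few inverses are enough to extend independence to all lotteries.

Section 2 fixes the setting and recalls Weng's theorem. Section 3 proves the two representation theorems. Section 4 examines their scope, and gives a representation that uses only two of the axioms. Section 5 discusses earlier work and Section 6 concludes.

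## 2 FRAMEWORK

Plausibilities belong to a semiring $(P,\oplus,\otimes,0,1)$ with $0\neq1$. Thus $(P,\oplus,0)$ is a commutative monoid, $(P,\otimes,1)$ is a monoid, $0$ is absorbing, and $\otimes$ distributes over $\oplus$ on both sides. We write $\lambda+\mu$ for $\lambda\oplus\mu$ and $\lambda\mu$ for $\lambda\otimes\mu$. The product need not be commutative, and no cancellation law is assumed.

The scale carries its canonical order,
$$\lambda\geq\mu \iff \exists\nu\in P,\ \lambda=\mu+\nu,$$
which is assumed throughout to be antisymmetric. Weng states the implication from left to right. The other one holds as soon as $0$ is least and the sum is monotone. Both operations are monotone for this order.

We use three sets built from $P$:

- the unit interval $I=\{\lambda\in P:\lambda\leq1\}$;
- the subsemiring $P_b$ of finite sums of elements of $I$;
- the binary scale $P_2=\{\alpha=\langle\alpha_1,\alpha_2\rangle:\alpha_1+\alpha_2=1\}$, where $\alpha\geq_2\beta$ means $\alpha_1\geq\beta_1$ and $\alpha_2\leq\beta_2$.

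If $\lambda,\mu\in I$, then $\lambda\mu\leq\lambda$ and $\lambda\mu\leq\mu$. Each $\lambda\in I$ has at least one complement $\lambda'\in I$ with $\lambda+\lambda'=1$. We write $I\mu=\{\kappa\mu:\kappa\in I\}$. An element is *invertible* if it has a two-sided inverse in $P$.

Let $X=\{x_1,\ldots,x_n\}$ be the set of consequences, with two distinct elements $\overline{x}$ and $\underline{x}$. The *mass* of $\rho\in P^X$ is $|\rho|=\sum_x\rho(x)$. A *lottery* is an element of mass 1, and $\Pi(X)$ is the set of lotteries. A consequence is identified with the lottery that yields it for sure. As in Weng (2006), compound lotteries are always reduced:

$R$ (Reduction) $\;[\lambda_1/\pi_1,\ldots,\lambda_k/\pi_k]=\lambda_1\pi_1+\cdots+\lambda_k\pi_k$.

We identify $\alpha\in P_2$ with the *binary lottery* $\alpha_1\overline{x}+\alpha_2\underline{x}$. For $\alpha,\beta\in P_2$, we put
$$\alpha\cdot\beta=\alpha_1\beta+\alpha_2\underline{x}=\langle\alpha_1\beta_1,\ \alpha_1\beta_2+\alpha_2\rangle\in P_2 .$$

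A *preference* is a binary relation $\succsim$ on $\Pi(X)$ for which $\overline{x}\succsim x\succsim\underline{x}$ for all $x\in X$. Its strict and symmetric parts are $\succ$ and $\sim$. A utility assignment $u:X\to P_2$ defines
$$AEU(\pi)=\sum_{x\in X}\pi(x)u(x)\in P_2 .$$
This AEU *represents* $\succsim$ if $\pi\succsim\pi'\Leftrightarrow AEU(\pi)\geq_2AEU(\pi')$. It is *normalized* if $u(\overline{x})=\langle1,0\rangle$ and $u(\underline{x})=\langle0,1\rangle$. Every AEU commutes with mixtures, and a normalized one is the identity on binary lotteries.

Weng's four axioms are the following.

$D_1$ (Preorder) $\succsim$ is a preorder.

$D_2$ (Non triviality) For $\alpha,\beta\in P_2$, $\alpha\sim\beta\Rightarrow\alpha=\beta$.

$D_3$ (Weak independence) $\pi\succsim\pi'\Rightarrow\alpha_1\pi+\alpha_2\sigma\succsim\alpha_1\pi'+\alpha_2\sigma$ for all $\alpha\in P_2$, $\sigma\in\Pi(X)$.

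$D_4$ (Continuity) $\pi_1\succ\pi_2\succ\pi_3\Rightarrow\pi_2\sim\alpha_1\pi_1+\alpha_2\pi_3$ for some $\alpha\in P_2$.

His solvability conditions are:

$E_1$ If $\alpha\geq_2\beta$, there is $\nu\in P$ with $\alpha_1=\beta_1+\nu$ and $\beta_2=\alpha_2+\nu$.

$E_2$ For all $\lambda,\mu\in P$, there is $\alpha\in P_2$ with $\lambda=(\lambda+\mu)\alpha_1$ and $\mu=(\lambda+\mu)\alpha_2$.

Theorem 2 of Weng (2006) asserts that, under $E_1$ and $E_2$, a preference satisfies $D_1$-$D_4$ if and only if an AEU represents it. The "if" direction needs a normalization, since a constant $u$ violates $D_2$.

## 3 ALGEBRAIC EU WITHOUT SOLVABILITY

Two properties of the scale take the place of $E_1$ and $E_2$. Let $\mathbb{F}_2$ be the field with two elements.

**Definition 1** *The semiring $P$ is* divisible *if $\lambda\leq\mu\leq1$ implies $\lambda\in I\mu$.*

**Definition 2** *A* parity map *is a semiring homomorphism $\varphi:P_b\to\mathbb{F}_2$ such that $\varphi(p)=\varphi(q)=\varphi(r)=1$ for some $p,q,r$ with $p+q+r=1$. The semiring $P$ is* parity-free *if it has no parity map.*

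Divisibility says that, for $A\subseteq B$, the equation $\mathrm{Pl}(A)=\mathrm{Pl}(A\mid B)\otimes\mathrm{Pl}(B)$ can be solved for the conditional plausibility. The solution need not be unique, and the conditional plausibilities of $A$ and $B\setminus A$ need not sum to 1.

We also need the form of $D_3$ that applies to any number of branches. It will be derived from the other axioms.

$D_3^+$ (Full independence) If $\pi\succsim\pi'$, $p\in P$, $\rho\in P^X$ and $p+|\rho|=1$, then $p\pi+\rho\succsim p\pi'+\rho$.

For $p+q+r=1$, put
$$m(p,q,r)=p(p+r)+q+r .$$
This is a complement of $pq$. For probabilities it equals $1-pq$, which is at least $3/4$. The link between $D_3$ and $D_3^+$ is the condition

$U$ (Units) $\;m(p,q,r)$ is invertible whenever $p+q+r=1$.

Five lemmas prepare the theorems. The first extracts algebraic information from the axioms.

**Lemma 1** *Let $\succsim$ satisfy $D_1$-$D_4$, and let $\alpha,\beta\in P_2$.*

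*(a) If $\alpha\succsim\beta$, then $\beta_1\in I\alpha_1$ and $\alpha_2\in I\beta_2$. In particular, $\alpha\geq_2\beta$.*

*(b) We always have $\alpha_1\beta_1\in I\alpha_1$ and $\alpha_2,\beta_2\in I(\alpha_1\beta_2+\alpha_2)$.*

**Proof.** Since the sum is commutative, $D_3$ applies to either branch of a mixture. From $\overline{x}\succsim\underline{x}$ we therefore get $\overline{x}\succsim\gamma\succsim\underline{x}$ for all $\gamma\in P_2$. The conclusion of $D_4$ also holds for weak chains $\pi_1\succsim\pi_2\succsim\pi_3$: in case of an indifference, use the weights $\langle1,0\rangle$ or $\langle0,1\rangle$.

(a) Apply this to $\alpha\succsim\beta\succsim\underline{x}$ and to $\overline{x}\succsim\alpha\succsim\beta$. The resulting indifferences are between binary lotteries, so they are equalities by $D_2$:
$$\beta=\kappa_1\alpha+\kappa_2\underline{x},\qquad\alpha=\kappa'_1\overline{x}+\kappa'_2\beta,\qquad\text{with }\kappa,\kappa'\in P_2 .$$
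Hence $\beta_1=\kappa_1\alpha_1$ and $\alpha_2=\kappa'_2\beta_2$.

(b) By $D_3$, we have $\alpha=\alpha_1\overline{x}+\alpha_2\underline{x}\succsim\alpha\cdot\beta$ and $\beta=\alpha_1\beta+\alpha_2\beta\succsim\alpha\cdot\beta$. Apply (a) to both comparisons. ∎

In particular, the axioms imply a weak form of commutativity:
$$\lambda\mu\in I\lambda\quad\text{for all }\lambda,\mu\in I.\tag{1}$$
Divisibility also implies (1), because $\lambda\mu\leq\lambda$. The next lemma produces inverses without using subtraction.

**Lemma 2** *Assume (1). Let $m+\varepsilon=1$ and $\varepsilon+\varepsilon\leq1$. If $1+am=bm$ for some $a,b\in P_b$, then $m$ is invertible.*

**Proof.** Any $c\in P_b$ satisfies $c\leq(1+1)^k$ for large $k$. As $(\varepsilon+\varepsilon)^k\leq1$, both $\varepsilon^kc$ and $c\varepsilon^k$ then lie in $I$. Put $g_k=1+\varepsilon+\cdots+\varepsilon^{k-1}$. By induction on $k\geq1$,
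$$g_km+\varepsilon^k=1=mg_k+\varepsilon^k .$$

We first find a left inverse. Choose $k\geq1$ with $\varepsilon^ka\leq1$. Splitting $\varepsilon^ka$ off the first term of $g_k$ gives $g_k=g+\varepsilon^ka$ with $g\in P_b$. Then
$$1=gm+\varepsilon^k(am+1)=(g+\varepsilon^kb)m .$$
So $dm=1$ for some $d\in P_b$.

Next, $d=d(m+\varepsilon)=1+d\varepsilon$, and iterating gives $d=g_k+d\varepsilon^k$ for all $k\geq1$. Take $k$ with $d\varepsilon^{k-1}\leq1$ and set $y=m^2d$. Then
$$y=m(mg_k)+m^2(d\varepsilon^{k-1})\varepsilon\leq m+\varepsilon=1 .$$
By (1), $ym=zy$ for some $z$, that is, $m^2=zm^2d$. Multiplying on the left by $d^2$ gives $1=\ell d$, where $\ell=d^2zm^2$. Finally $\ell=\ell dm=m$, so $md=1$. ∎

The third lemma shows that, under the axioms, only a parity map can make $U$ fail.

**Lemma 3** *Condition $U$ holds in each of the following cases:*

*(a) $P$ is divisible;*

*(b) $P$ is parity-free and some preference satisfies $D_1$-$D_4$.*

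**Proof.** Property (1) holds in both cases. Let $p+q+r=1$, $m=m(p,q,r)$ and $\varepsilon=pq$. Then $m+\varepsilon=1$ and $\varepsilon+\varepsilon\leq p+q\leq1$. By Lemma 2, it suffices to find $a,b\in P_b$ with $1+am=bm$.

(a) We have $q+r\leq m$ and $p=p(p+r)+pq\leq m$. So $p=\kappa m$ and $q+r=\kappa'm$ with $\kappa,\kappa'\in I$. Thus $1=(\kappa+\kappa')m$.

(b) Suppose that there are no such $a,b$. We construct a parity map.

The set $J=P_bm$ is a left ideal of $P_b$, and (1) makes it two-sided. Write $c\equiv c'$ if $c+j=c'+j'$ for some $j,j'\in J$. This is a semiring congruence on $P_b$ (the Bourne congruence), and our supposition says that $1\not\equiv0$.

Lemma 1(b), with $\alpha=\langle p,q+r\rangle$ and $\beta=\langle q,p+r\rangle$, shows that $q+r$ and $p+r$ lie in $J$. Since $p+q+r=1$, it follows that
$$p\equiv1,\qquad q\equiv1,\qquad1+r\equiv0 .$$
The quotient of $P_b$ by $\equiv$ is therefore a nonzero ring. Factoring out a maximal two-sided ideal gives a homomorphism $\varphi$ from $P_b$ onto a simple ring $F$, with $\varphi(p)=\varphi(q)=1$ and $\varphi(r)=-1$. It remains to show that $F=\mathbb{F}_2$.

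Let $K=\varphi(I)$. This set is closed under products and under $\xi\mapsto1-\xi$, and every element of $F$ is a sum of elements of $K$. Lemma 1(b) gives
$$1-\xi,\ 1-\eta\ \in\ K(1-\xi\eta)\quad\text{for all }\xi,\eta\in K.\tag{2}$$
By (1), $F\xi$ is a two-sided ideal for each $\xi\in K$. As $F$ is simple, every nonzero element of $K$ has a left inverse in $F$.

Taking $\xi=\eta=\varphi(r)=-1$ in (2) gives $1+1=0$ in $F$. Now let $\xi\in K$ be nonzero. Applying (2) with both elements equal to $1-\xi$ gives $s\in K$ such that
$$\xi=s\big(1-(1-\xi)^2\big)=s\xi^2 .$$
So $(1-s\xi)\xi=0$. The element $1-s\xi$ lies in $K$ and cannot have a left inverse, so it is zero. Then (2), applied to $s$ and $\xi$, gives $\xi=1$.

Hence $K=\{0,1\}$ and $F=\mathbb{F}_2$. So $\varphi$ is a parity map, a contradiction. ∎

The fourth lemma extends independence. The remainder $\rho$ cannot in general be renormalized, so we write the lottery as a mixture of two copies of itself and treat the copies differently.

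**Lemma 4** *Under $U$, axioms $D_1$ and $D_3$ imply $D_3^+$.*

**Proof.** Let $\pi\succsim\pi'$, $t=|\rho|$ and $p+t=1$. Put $L=p\pi+\rho$ and $L'=p\pi'+\rho$. We claim that, for every lottery $\sigma$,
$$tL+p\sigma\succsim tL'+p\sigma,\tag{3}$$
$$pL+t\sigma\succsim pL'+t\sigma.\tag{4}$$
The lemma follows, since $L=tL+pL\succsim tL'+pL\succsim tL'+pL'=L'$.

For (3), the vector $t\rho+p\sigma$ has mass $c=t^2+p=m(t,p,0)$, which is invertible. So $\tau=c^{-1}(t\rho+p\sigma)$ is a lottery. The two sides of (3) are $(tp)\pi+c\tau$ and $(tp)\pi'+c\tau$, with $tp+c=1$, and $D_3$ applies.

For (4), let $q_i=\rho(x_i)$, and for $0\leq j\leq n$ put
$$M_j=p^2\pi+t\sigma+\sum_{i\leq j}pq_i\,x_i .$$
Its mass is $m_j=m\big(p,\sum_{i>j}q_i,\sum_{i\leq j}q_i\big)$, which is invertible. So $N_j=m_j^{-1}M_j$ is a lottery. Define $N'_j$ in the same way from $\pi'$. We have
$$N_0=(m_0^{-1}p^2)\pi+(m_0^{-1}t)\sigma,\qquad N_j=(m_j^{-1}m_{j-1})N_{j-1}+(m_j^{-1}pq_j)x_j .$$
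In each formula the two weights sum to 1, and the same formulas hold for $N'_j$ with $\pi'$ in place of $\pi$. By $D_3$ and induction, $N_j\succsim N'_j$ for all $j$. Since $m_n=p^2+t+pt=1$, the case $j=n$ is (4). ∎

The last lemma describes the binary scale of a divisible semiring.

**Lemma 5** *Let $P$ be divisible.*

*(a) If $\alpha\geq_2\beta$, there are $\kappa,\eta\in P_2$ with $\alpha=\kappa_1\overline{x}+\kappa_2\beta$ and $\beta=\eta\cdot\alpha$.*

*(b) If $\alpha\geq_2\beta\geq_2\gamma$, there is $\kappa\in P_2$ with $\beta=\kappa_1\alpha+\kappa_2\gamma$.*

**Proof.** (a) Write $\alpha_1=\beta_1+\lambda$ and $\alpha_2=s\beta_2$, with $s+s'=1$. Put $\kappa_1=s'\beta_1+\lambda$ and $\kappa_2=s$. Then $\kappa_1+\kappa_2\beta_1=\alpha_1$ and $\kappa_2\beta_2=\alpha_2$. Adding these equalities gives $\kappa_1+\kappa_2=1$, which proves the first assertion. Swapping the two coordinates reverses $\geq_2$ and exchanges $\overline{x}$ with $\underline{x}$, so the second assertion follows from the first.

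(b) By (a), $\beta=\eta\cdot\alpha$ and $\gamma=\zeta\cdot\beta$ for some $\eta,\zeta\in P_2$. The map $T(\xi)=\xi\cdot\alpha=\xi_1\alpha+\xi_2\underline{x}$ commutes with mixtures and fixes $\underline{x}$. Hence
$$T(\overline{x})=\alpha,\qquad T(\eta)=\beta,\qquad T(\zeta\cdot\eta)=\zeta\cdot\beta=\gamma .$$
We have $\eta\geq_2\zeta\cdot\eta$, because $\zeta_1\eta_1\leq\eta_1$ and $\zeta_1\eta_2+\zeta_2\geq\zeta_1\eta_2+\zeta_2\eta_2=\eta_2$. By (a), $\eta=\kappa_1\overline{x}+\kappa_2(\zeta\cdot\eta)$ for some $\kappa\in P_2$. Apply $T$ to this equality. ∎

We can now say exactly when the axioms imply the representation.

**Theorem 1** *Let $P$ be any canonically ordered semiring, and let $\succsim$ be a preference satisfying $D_1$-$D_4$. The following are equivalent:*

*(i) $\succsim$ is represented by an AEU;*

*(ii) $\succsim$ is represented by a unique normalized AEU;*

*(iii) $\succsim$ satisfies $D_3^+$;*

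*(iv) $P$ is divisible;*

*(v) $P$ is parity-free.*

**Proof.** (v) ⇒ (iii) follows from Lemmas 3(b) and 4.

(iii) ⇒ (iv). Let $\mu=\lambda+\nu$ and $\mu+\mu'=1$. Apply $D_3^+$ to $\overline{x}\succsim\underline{x}$, with weight $\nu$ and $\rho=\lambda\overline{x}+\mu'\underline{x}$. This gives $\langle\mu,\mu'\rangle\succsim\langle\lambda,\nu+\mu'\rangle$, so $\lambda\in I\mu$ by Lemma 1(a).

(iv) ⇒ (v). Suppose that $\varphi,p,q,r$ are as in Definition 2. Divisibility gives $p=\kappa(p+q)$ with $\kappa\in I$. As $\varphi(p+q)=0$, we get $\varphi(p)=0$, a contradiction.

So (iii), (iv) and (v) are equivalent. Assume them, and let us prove (ii). By $D_4$ for weak chains and $D_2$, each $x\in X$ is indifferent to exactly one binary lottery $u(x)$. This assignment is normalized. Using $D_3^+$ to replace the consequences one at a time, we obtain
$$\pi\sim\sum_x\pi(x)u(x)=AEU(\pi)\quad\text{for every lottery }\pi .$$
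We next compare binary lotteries. If $\alpha\succsim\beta$, then $\alpha\geq_2\beta$ by Lemma 1(a). If $\alpha\geq_2\beta$, then Lemma 5(a) and $D_3$ give
$$\alpha=\kappa_1\overline{x}+\kappa_2\beta\succsim\kappa_1\beta+\kappa_2\beta=\beta .$$
Thus this AEU represents $\succsim$. Any normalized representing assignment $u'$ satisfies $x\sim u'(x)$, so $u'=u$.

Finally, (ii) ⇒ (i) is immediate. For (i) ⇒ (iii), note that $AEU(p\pi+\rho)=p\,AEU(\pi)+\sum_x\rho(x)u(x)$ and that the operations are monotone. ∎

The second theorem identifies the scales on which the full characterization holds.

**Theorem 2** *Let $P$ be any canonically ordered semiring. The following are equivalent:*

*(a) the preferences on $\Pi(X)$ that satisfy $D_1$-$D_4$ are exactly those represented by a normalized AEU;*

*(b) $P$ is divisible.*

**Proof.** Assume (b). The axioms are sufficient by Theorem 1. For their necessity, consider the preference defined by a normalized AEU. Axiom $D_1$ is clear. Axiom $D_2$ holds because $AEU(\alpha)=\alpha$ and $\geq_2$ is antisymmetric. Since AEU commutes with mixtures, $D_3$ follows from monotonicity of the operations and $D_4$ from Lemma 5(b).

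Assume (a), and take any normalized assignment. The preference it defines satisfies $D_1$-$D_4$ and condition (i) of Theorem 1. So $P$ is divisible. ∎

## 4 SCOPE OF THE THEOREMS

### 4.1 Scales That Need No Assumption

**Corollary 1** *Suppose that $P$ is totally ordered, or is finite, or contains an $h$ with $h+h=1$ (as every idempotent semiring does), or satisfies $E_2$. Then every preference satisfying $D_1$-$D_4$ is represented by a unique normalized AEU. Such a preference exists if and only if $P$ is divisible.*

**Proof.** By Theorems 1 and 2, it suffices to derive a contradiction from the existence of a preference satisfying $D_1$-$D_4$ together with $\varphi,p,q,r$ as in Definition 2.

If $h+h=1$, then $h\in I$ and $\varphi(1)=0$. If $P$ is finite, the chain $1\leq1+1\leq\cdots$ becomes constant, so $k+1=k$ for some $k\in P_b$, and again $\varphi(1)=0$. Under $E_2$, we have $p=(p+q)\alpha_1$ with $\alpha_1\in I$, so $\varphi(p)=0$.

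Let $P$ be totally ordered and put $t=q+r$. Lemma 1(b), with $\alpha=\beta=\langle p,t\rangle$, gives $t=wt$, where $w=s(p+1)$ and $s\in I$. Note that $\varphi(w)=0$. We claim that $t+\delta t=t$ for some $\delta\in I$ with $\varphi(\delta)=1$.

If $w\leq1$, take $\delta$ with $w+\delta=1$. Otherwise write $w=1+\delta$, so that $t+\delta t=t$. This $\delta$ works if $\delta\leq1$. If $\delta>1$, then $t\leq t+t\leq t+\delta t=t$, and we may replace $\delta$ by 1. This proves the claim.

Now $t\leq t+\delta q\leq t+\delta t=t$, so $t+\delta q=t$. This is impossible, as $\varphi(\delta q)=1$. ∎

For example, take $([0,1],\max,T)$ with $T$ a triangular norm. Divisibility says that each nondecreasing map $T(\cdot,\mu)$ is onto $[0,\mu]$, that is, continuous. So the axioms characterize normalized AEU if $T$ is continuous in each variable, and they are inconsistent otherwise.

### 4.2 The Parity Obstruction Occurs

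The axioms do not imply the representation on every semiring, even a commutative one. Consider the subsemiring
$$P=\{(0,0)\}\cup\big((0,\infty)\times\mathbb{F}_2\big)$$
of the ring $\mathbb{R}\times\mathbb{F}_2$. Call the two coordinates the *size* and the *bit*. One element is strictly above another exactly when it has a larger size, so the canonical order is antisymmetric. The bit is a parity map, with $p=q=r=(1/3,1)$.

An element $\alpha\in P_2$ is determined by $\alpha_1$. Write $\alpha\sqsupseteq\beta$ if $\alpha=\beta$, or if $\alpha_1$ has a strictly larger size than $\beta_1$ and a bit at least as large (with $1>0$). This is a partial order with top $\overline{x}$ and bottom $\underline{x}$. Fix a normalized $u$, and let $\pi\succsim\pi'$ mean $AEU(\pi)\sqsupseteq AEU(\pi')$.

Axioms $D_1$ and $D_2$ are clear, and the other two need only be checked on $P_2$. A mixture with first weight $(s,e)$ averages the sizes with weights $s$ and $1-s$. It copies the bit of its first argument if $e=1$, and that of its second if $e=0$. This gives $D_3$, since either $s>0$ or the weight is $(0,0)$. For a strict chain $\alpha\sqsupset\beta\sqsupset\gamma$, a suitable $s\in(0,1)$ produces the size of $\beta_1$. The bit of $\beta_1$ equals that of $\alpha_1$ or that of $\gamma_1$, so a suitable $e$ produces it too. This gives $D_4$.

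Thus $\succsim$ satisfies $D_1$-$D_4$. By Theorem 1, no AEU represents it.

### 4.3 Comparison with the Solvability Conditions

Corollary 1 contains the sufficiency direction of Weng's theorem, without using $E_1$. If $P$ is commutative, $E_2$ implies divisibility: from $\mu=\lambda+\nu$ it gives $\lambda=\mu\alpha_1=\alpha_1\mu$. So Theorem 2 contains the whole of his theorem in the commutative case.

The extension is strict. Every bounded distributive lattice $(L,\vee,\wedge)$ is divisible, since $\lambda\leq\mu$ gives $\lambda=\lambda\wedge\mu$. Take $L=\{0,a,b,c,1\}$, with $a,b$ incomparable, $a\wedge b=0$ and $a\vee b=c<1$. Every $\alpha\in P_2$ has a coordinate equal to 1, so $\langle c\wedge\alpha_1,c\wedge\alpha_2\rangle\neq\langle a,b\rangle$ and $E_2$ fails. The product $\mathbb{R}^+\times L$ is a further example, which is neither idempotent nor cancellative.

Without commutativity, which Weng's definition does not require, $E_1$ and $E_2$ do not make the axioms necessary. Consider the transfinite ranks of Spohn (1988). Let $P$ consist of the countable ordinals and $\infty$, with $\oplus=\min$ and $\otimes$ the ordinal sum $\dotplus$. Condition $E_2$ holds by left subtraction of ordinals. Condition $E_1$ holds with $\nu=\alpha_1\beta_2$, as in every idempotent semiring, because
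$$\alpha_1=\alpha_1\beta_1+\nu\leq\beta_1+\nu\leq\alpha_1,\qquad\beta_2=\alpha_2\beta_2+\nu\leq\alpha_2+\nu\leq\beta_2 .$$
However, no rank $\kappa$ satisfies $\kappa\dotplus1=\omega$. Written in ranks, the chain $\langle1,0\rangle>_2\langle\omega,0\rangle>_2\langle\infty,0\rangle$ therefore shows that normalized AEU violates $D_4$. Condition $E_2$ supplies a quotient on the right, whereas continuity needs one on the left.

### 4.4 Dropping Non Triviality and Continuity

On a divisible scale, $D_1$ and $D_3$ already give an expected utility, with values in a larger structure. An *ordered semimodule* is a left $P$-semimodule with a partial order for which addition and multiplication by each scalar are monotone. Here $X$ may be any set, with no best or worst element, and lotteries have finite support.

**Theorem 3** *Let $P$ be divisible. A relation $\succsim$ on $\Pi(X)$ satisfies $D_1$ and $D_3$ if and only if there are an ordered semimodule $V$ and a map $u:X\to V$ such that*
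$$\pi\succsim\pi'\iff\sum_x\pi(x)u(x)\geq\sum_x\pi'(x)u(x).$$

**Proof.** Necessity follows from monotonicity. For sufficiency, Lemmas 3(a) and 4 give $D_3^+$, as their proofs involve only finitely many consequences and do not use $\overline{x}$ or $\underline{x}$.

Let $W$ be the semimodule of finitely supported maps $X\to P$. Call a *step* the passage from $\rho+\lambda\pi$ to $\rho+\lambda\pi'$, where $\rho\in W$, $\lambda\in P$ and $\pi\succsim\pi'$. Steps are preserved by addition of a fixed vector and by left multiplication. So reachability by steps is a preorder compatible with both operations. Let $V$ be the associated ordered quotient of $W$, and let $u(x)$ be the class of $x$. Then $\sum_x\pi(x)u(x)$ is the class of $\pi$.

If $\pi\succsim\pi'$, one step leads from $\pi$ to $\pi'$. Conversely, steps preserve mass, so a sequence of steps from $\pi$ to $\pi'$ stays in $\Pi(X)$. Then $D_3^+$ and $D_1$ give $\pi\succsim\pi'$. ∎

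## 5 RELATED WORKS

The closest work is Weng (2006), to which AEU, the axioms $D_1$-$D_4$ and the conditions $E_1$, $E_2$ are due. Our Lemmas 4 and 5 play the roles of his two lemmas and of his verification of continuity. The final reduction to binary lotteries is the classical argument of Luce and Raiffa (1957). Weng (2013) studies the subclass in which $\oplus$ is idempotent and $\otimes$ is a triangular norm.

Binary utility comes from Giang and Shenoy (2001). Giang and Sandilya (2004) extended it to symbolic probability, taking both general substitutability and the order on canonical acts as postulates. Generalized expected utility (Chu and Halpern, 2003) and its extension to non-decomposable measures (Fargier and Pomeret-Coquot, 2024) represent very broad classes of decision rules by choosing the valuation structure freely. In Theorems 1 and 2, that structure is fixed by $P$.

Division as a basis for conditioning is a familiar idea. Versions of it appear in Darwiche and Ginsberg (1992), in the conditionable structures of Pralet et al. (2007), and in the division effect monoids of Cho (2015). The contribution here is that it is exactly the condition under which the four axioms characterize AEU.

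The role of $\mathbb{F}_2$ has a precedent in universal algebra. Affine combinations over a ring are generated by binary ones exactly when the ring has no homomorphism onto $\mathbb{F}_2$ (see Isbell et al., 1978, and Szendrei, 1977). That result concerns rings and is not used here. In Lemma 3, the ring quotient has to be obtained from the preference axioms. The end of Lemma 2 adapts the standard proof that one-sided inverses are two-sided in a ring whose left ideals are all two-sided.

Pralet et al. (2007) take semimodules as their primitive utility structure. For $P=\mathbb{R}^+$, Theorem 3 amounts to the embedding of ordered barycentric algebras in ordered cones given by Keimel and Plotkin (2017).

## 6 CONCLUSION

We have replaced the solvability assumptions in the axiomatization of algebraic expected utility by necessary and sufficient conditions. A preference satisfying the four axioms has an AEU representation exactly when the scale is parity-free, and the axioms characterize normalized AEU exactly when the scale is divisible. If independence is postulated for any number of branches, Theorem 1 gives the representation on every canonically ordered semiring.

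Our proofs assume that the sum and the product are defined everywhere. We leave open whether the results extend to partial operations, such as those of general symbolic probability.
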